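# Causal Extension of Differentially Private Algorithms for Statistical Verification and Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential algorithm can be private on typical data and yet have unbounded sensitivity on rare data. We determine when such an algorithm can be made differentially private on all data, without changing it on typical data and without looking ahead. If it publishes one verdict and its termination time, this is always possible at a factor of 9 in the privacy parameter. Our main result covers arbitrary monitors, which publish in each of $T$ rounds. Every monitor that is $\varepsilon_0$-private on an arbitrary set of inputs has a causal $(\varepsilon,\delta)$-private extension with $\varepsilon=\tilde O(\varepsilon_0^{1/2}b^{1/4})$, provided this is at most 1. Here $b$ is the number of bits in a record, and the dependence on $T$ is polylogarithmic. Both exponents are optimal, and $\delta>0$ is necessary. A case study treats the sequential probability ratio test.

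**Index Terms:** differential privacy, statistical model checking, continual observation, Lipschitz extension, causality

## I. Introduction

Verifying a fleet of cars or medical devices requires data from their users. A statistical model checker reads samples until it can decide a specification, and a runtime monitor publishes reports while the data arrive. Both are *causal*: each action depends only on what has been read so far.

Wang, Sibai, Yen, Mitra and Dullerud [1] showed that one sample can change the termination time of Wald's test [2] by an unbounded amount. They also observed that the offending sequences are atypical, and that adding noise to a termination time is not causal. They responded by relaxing differential privacy [3] to an averaged notion. Later work obtained worst-case guarantees for particular sequential tests [4]–[6]. This paper addresses the general question: *if a causal algorithm is private on typical data, can it be made private on all data?*

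Without causality, this is the purpose of Lipschitz extensions [7], [8]. Borgs, Chayes, Smith and Zadik [9] proved that any $\varepsilon_0$-private algorithm on any set $H$ of inputs has a $2\varepsilon_0$-private extension. Their extension reads the whole input first. Jain, Smith and Wagaman [10] pointed out that it does not apply under continual observation [11], and built a causal transformation for one choice of $H$, the graph streams of bounded degree. For general $H$, the only method we know of extends each round separately and composes [12], which loses a factor $\sqrt T$. Polynomial gaps between batch and continual release do occur in other problems [13].

We answer the question for every $H$. Suppose there are $n$ records from a set $\mathcal X$.

- **One verdict.** There is a causal $9\varepsilon_0$-private extension, even with an unbounded horizon (Theorem 3).
- **Monitors.** There is a causal $(\varepsilon,\delta)$-private extension whenever
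$$\varepsilon_0\le \frac{\varepsilon^2}{C\sqrt{\ln(3n|\mathcal X|)}\;\ln^4(2T/\varepsilon\delta)}.$$
Approximate privacy on nearby pairs of $H$ already suffices (Theorem 4).
- **Optimality.** Monitors need $\delta>0$ (Theorem 1), and the threshold $\varepsilon^2/\sqrt{\ln|\mathcal X|}$ is optimal up to the other logarithmic factors (Theorem 2). Both examples have noncausal $2\varepsilon_0$-private extensions, so the loss is due to causality alone.

The main idea is as follows. A monitor whose input has left $H$ should imitate a nearby member of $H$, but it cannot know which member will remain nearby. By the minimax theorem we may put a prior on the input and use a Bayesian prediction. We show that side information taking $N$ values changes the *entire sequence* of predictions by an amount of order $\sqrt{\ln N}$, up to logarithmic factors (Lemma 7). The difference between two adjacent inputs is such side information.

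Sections II and III give the model. Section IV proves the lower bounds, and Sections V and VI construct the extensions. Section VII is a case study and Section VIII concludes.

*Notations.* We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. The norm $\|\cdot\|$ is Euclidean, $z_+=\max\{z,0\}$, and TV is total variation distance. The letter $C$ denotes universal constants that may change from line to line.

## II. Preliminaries on Causal Algorithms

An input is $x=(x_1,\dots,x_n)\in\mathcal X^n$, with $\mathcal X$ finite. Let $d$ be the Hamming distance, and call inputs at distance 1 *adjacent*. By round $t$ the algorithm has seen the *view*
$$x^t=(\phi_{1,t}(x_1),\dots,\phi_{n,t}(x_n)).$$
The maps $\phi_{i,t}$ are fixed, and $\phi_{i,t}(x_i)$ determines $\phi_{i,t-1}(x_i)$. Let $d_t(x,y)$ be the Hamming distance between $x^t$ and $y^t$. It is nondecreasing in $t$ and at most $d(x,y)$.

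The basic case is *sequential sampling*, where $x^t=(x_1,\dots,x_t)$. The model also covers a fleet in which $x_i$ is the whole signal of vehicle $i$, revealed gradually.

**Definition 1.** A *causal algorithm* $\mathscr A$ draws its output in round $t$ from a kernel $\mathscr A_t(\cdot\mid x^t,o_{<t})$ on a finite set $\mathcal O$. We write $\mathscr A^t(x)$ for the law of the first $t$ outputs and $\mathscr A(x)$ for the law of all outputs. The algorithm is *$(\varepsilon,\delta)$-private* if $\mathscr A(x)\approx_{\varepsilon,\delta}\mathscr A(x')$ for all adjacent $x,x'$. It is *$\varepsilon$-private* if this holds with $\delta=0$.

As in [1], [10], the input does not react to the outputs. A *monitor* is a causal algorithm with finitely many rounds $T$.

## III. Differential Privacy on Typical Data

Let $H$ be a nonempty set of inputs. The kernels of $\mathscr A$ need only be given on views of members of $H$.

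**Definition 2.** The algorithm $\mathscr A$ is *$\varepsilon_0$-private on $H$* if
$$\mathscr A^t(y)\approx_{\varepsilon_0d_t(y,y'),\,0}\mathscr A^t(y')\qquad\text{for all }t\text{ and }y,y'\in H.$$
It is *$(k,\eta,\gamma)$-private on $H$* if $\mathscr A^t(y)\approx_{\eta,\gamma}\mathscr A^t(y')$ whenever $y,y'\in H$ and $d_t(y,y')\le k$. A *causal extension* of $\mathscr A$ is a causal algorithm $\mathscr B$, defined on all inputs, with $\mathscr B(y)=\mathscr A(y)$ for every $y\in H$.

The first condition implies the second with $\eta=k\varepsilon_0$ and $\gamma=0$. By group privacy, it is necessary for an $\varepsilon_0$-private causal extension to exist. It differs from the averaged notion of [1], since it compares output laws on individual inputs.

Suppose $H$ has probability at least $1-\beta$ under a probabilistic model. An extension then has the same error probabilities and the same law of the termination time as $\mathscr A$, up to $\beta$ in total variation. Its privacy does not depend on the model.

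## IV. The Cost of Causality

This section uses sequential sampling and $\mathcal O=\{\pm1\}$. Suppose each $s\in\{\pm1\}^M$ has a *header* $h(s)$, a word over $\mathcal X$ of fixed length, and distinct $s$ have headers at distance at least $k$. Let $y(s)$ be $h(s)$ followed by $M$ blocks, where block $j$ consists of $k$ copies of a symbol encoding $s_j$. Let $H$ be the set of all $y(s)$.

In the round just before block $j$ begins, $\mathscr A$ prints a guess $o_j$. It equals $s_j$, flipped independently with probability $f<1/2$. In other rounds $\mathscr A$ prints $+1$. This is causal on $H$, because the header determines $s$.

**Lemma 1.** This algorithm is $\big(\frac1k\ln\frac{1-f}f\big)$-private on $H$.

*Proof.* Suppose that $j$ guesses have been printed by round $t$, and that $s,s'$ differ in $g\ge1$ of their first $j$ bits. The header and $j-1$ blocks have been read, so $d_t(y(s),y(s'))\ge k+(g-1)k=gk$. The likelihood ratio is at most $((1-f)/f)^g$. If $g=0$, the laws agree. ∎

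Say that $\mathscr B$ *imitates* $\mathscr A$ if $\mathrm{TV}(\mathscr B(y),\mathscr A(y))\le1/2$ for all $y\in H$. Every extension does so.

**Theorem 1.** For each integer $k\ge4$ there is a monitor with binary records and $T=2k^2+8k$ that is $(\ln(8k)/k)$-private on a set $H$, such that every causal $\varepsilon$-private algorithm imitating it has $\varepsilon\ge1/8$.

*Proof.* Take $M=2k$ and $f=1/(8k)$. A ball of radius $k$ in $\{0,1\}^{8k}$ has at most $2^{5k}$ points, so headers of length $8k$ can be chosen greedily.

On $y(s)$, all guesses of $\mathscr A$ are right with probability at least $3/4$, so all guesses of $\mathscr B$ are right with probability at least $1/4$. Overwrite the header with a fixed word. By group privacy, this probability is still at least $e^{-8k\varepsilon}/4$.

Now $\mathscr B$ prints $o_j$ before reading anything that depends on $s_j$. For uniform $s$, all guesses are therefore right with probability $2^{-2k}$. Hence $8k\varepsilon\ge(2k-2)\ln2$. ∎

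The next proof uses a correlation statistic of the kind found in tracing attacks [14].

**Theorem 2.** Let $|\mathcal X|=2^b$, $0<\varepsilon\le1/200$ and $\delta\le\varepsilon^2/b$. There is a monitor with $T=O(b/\varepsilon^3)$ that is $\varepsilon_0$-private on a set $H$, with
$$\varepsilon_0\le C\varepsilon^2\ln(1/\varepsilon)/\sqrt b,$$
and that no causal $(\varepsilon,\delta)$-private algorithm imitates.

*Proof.* Set
$$m=\lceil\varepsilon^{-2}\rceil,\quad k=\Big\lfloor\frac1{5\varepsilon\log_2m}\Big\rfloor\ge1,\quad q=\lceil4k\log_2m\rceil\le\frac1\varepsilon,\quad \theta=\frac{100\varepsilon}{\sqrt b}.$$
Regard $s\in\{\pm1\}^{mb}$ as $m$ records, with bits listed record by record. Its header is $s$ followed by a checksum in $\mathcal X^q$. Choose the checksums greedily, so that strings differing in fewer than $k$ records have checksums at distance at least $k$. This is possible because at most $(m|\mathcal X|)^k(q|\mathcal X|)^k<|\mathcal X|^q$ values are excluded at each step. Take $f=(1-\theta)/2$. Lemma 1 gives $\varepsilon_0\le3\theta/k$, as required.

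Suppose $\mathscr B$ is causal, $(\varepsilon,\delta)$-private and imitates $\mathscr A$. Let $s$ be uniform. Let $S_i=\sum_j o_js_j$, summed over the bits of record $i$, and let $Z_i=S_1+\dots+S_i$. Let $x(s)$ be $y(s)$ with its checksum overwritten by a fixed word. Write $\mathbb E$ for expectation when $\mathscr B$ runs on $x(s)$, and put $\mu^2=\max_i\mathbb EZ_i^2$.

By Chebyshev's inequality, the event $Z_m\ge\theta mb/2$ has probability at least $3/4$ under $\mathscr A(y(s))$. It therefore has probability at least $1/4$ under $\mathscr B(y(s))$. By group privacy, it has probability at least $1/(4e)-\delta/\varepsilon\ge1/16$ under $\mathscr B(x(s))$. Thus
$$\mu\ge\theta mb/8=12.5\,\varepsilon m\sqrt b.\tag{1}$$

Now also overwrite record $i$ of the header with a fixed symbol, and write $\mathbb E'$ for this run. Each bit $s_j$ of that record is first read after $o_j$ is printed. So $S_i$ is a sum of $b$ independent uniform signs, independent of $Z_{i-1}$.

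Let $F=Z_i^2-Z_{i-1}^2=2Z_{i-1}S_i+S_i^2$. Then $|F|\le2mb^2$ and $\mathbb E'F=b$. Privacy gives $\mathbb E'|Z_{i-1}|\le2\mu+\delta mb$, so
$$\mathbb E'|F|\le b+2\sqrt b\,(2\mu+\delta mb).$$
Applying privacy to the positive and negative parts of $F$ gives
$$\mathbb EF\le\mathbb E'F+2\varepsilon\,\mathbb E'|F|+4\delta mb^2\le2b+8\varepsilon\sqrt b\,\mu+6\delta mb^2.$$
Summing over $i$, we get $\mu^2\le2mb+8\varepsilon m\sqrt b\,\mu+6\delta m^2b^2$. Hence
$$\mu\le8\varepsilon m\sqrt b+\sqrt{2mb}+mb\sqrt{6\delta}<12\,\varepsilon m\sqrt b,$$
which contradicts (1). ∎

## V. Causal Extension for Statistical Model Checking

Consider sequential sampling from an infinite sequence. A *single-verdict algorithm* publishes only its termination time $\tau\le\infty$ and, on stopping, a verdict $o$. Put $p_t(o\mid x)=\mathbb P(\tau=t,\text{ verdict }o)$ and $s_t(x)=\mathbb P(\tau>t)$.

Call $w\ge0$ *$\theta$-regular at $t$* if $w(x)\le e^{\theta d_t(x,x')}w(x')$ for all $x,x'$ in its domain. Given weights $w_t(o\mid x)$, put
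$$W_t=1+\sum_{r\le t}\sum_ow_r(o\mid x).$$

> **Algorithm 1.** In round $t$, if still running, stop with verdict $o$ with probability $w_t(o\mid x)/W_t$. Otherwise continue.

With one possible verdict, this is AboveThreshold with Gumbel noise, and the next lemma is due to Durfee [15].

**Lemma 2.** If every $w_t(o\mid\cdot)$ is $\theta$-regular at $t$, then Algorithm 1 is $3\theta$-private, and
$$s_t=\frac1{W_t},\qquad p_t(o\mid x)=\frac{w_t(o\mid x)}{W_{t-1}W_t}.\tag{2}$$

*Proof.* The probability of continuing in round $t$ is $W_{t-1}/W_t$, which gives (2). Between adjacent inputs, each factor in (2) changes by a factor of at most $e^\theta$. The event $\tau=\infty$ is handled by taking the limit of $s_t$. ∎

Our observation is that (2) can be inverted. The resulting weights obey no normalization constraint, so they can be extended one at a time.

**Theorem 3.** Every single-verdict algorithm that is $\varepsilon_0$-private on $H$ has a causal $9\varepsilon_0$-private extension.

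*Proof.* Suppose first that every $s_t$ is positive on $H$. On $H$ define
$$w_t(o\mid y)=\frac{p_t(o\mid y)}{s_{t-1}(y)\,s_t(y)}.$$
This is $3\varepsilon_0$-regular at $t$. McShane's formula [16],
$$w_t(o\mid x)=\inf_{y\in H}w_t(o\mid y)\,e^{3\varepsilon_0d_t(x,y)},$$
extends it to a $3\varepsilon_0$-regular function of $x^t$. With these weights, Algorithm 1 is $9\varepsilon_0$-private. On $H$ we have $\sum_ow_t=1/s_t-1/s_{t-1}$, so $W_t=1/s_t$, and (2) returns the original probabilities.

Otherwise, let $m$ be the first round at which $s_m$ vanishes somewhere on $H$. By privacy it vanishes on all of $H$. Proceed as above for $t<m$. Extend $p_m(o\mid\cdot)$ by the same formula to $w_m$, and in round $m$ stop with verdict $o$ with probability $w_m(o\mid x)/\sum_{o'}w_m(o'\mid x)$. Regularity makes the denominator positive. The resulting probability of $(m,o)$ is again built from three $3\varepsilon_0$-regular factors, and it equals $p_m$ on $H$. ∎

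## VI. Causal Extension for Monitors

Fix $\varepsilon,\delta\in(0,1]$. For a sufficiently small universal constant $c>0$, set
$$\lambda=\ln(3n|\mathcal X|),\quad\gamma=\Big(\frac{c\,\varepsilon^2\delta}{T^3}\Big)^4,\quad\ell=\ln\frac1\gamma,\quad R=\Big\lceil\frac{18\ell}\varepsilon\Big\rceil,\quad\eta=\frac{c\,\varepsilon}{\ell^3\sqrt\lambda}.\tag{3}$$
Throughout this section, $\mathscr A$ is $(2R+2,\eta,\gamma)$-private on $H$. The constants $C$ do not depend on $c$. Appending idle rounds at most doubles $T$ and affects only constants, so we assume $T=2^L$. All probability spaces are finite.

We write $S\preceq_jV$ if $\mathbb E(S-V)_+\le CT^j\gamma$.

### A. Tail bounds

Part (a) below is Garsia's energy inequality [17]. Part (c) uses a martingale familiar from Bayesian consistency proofs [18].

**Lemma 3.** Let $(\mathcal G_t)$ be a filtration and $0<V\le1$.

(a) If $a_t\ge0$ is $\mathcal G_t$-measurable and $\mathbb E[\sum_{r\ge t}a_r\mid\mathcal G_t]\le V$ for all $t$, then $\sum_ta_t\preceq_02V\ell$.

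(b) If $\xi_t\ge0$ are any random variables with $\sum_t\xi_t\preceq_jV$, then $\sum_t\mathbb E[\xi_t\mid\mathcal G_t]\preceq_j2V\ell$.

(c) Let $\mathcal G_0$ be trivial and let $D$ take at most $N$ values. Let $p_t$ and $q_t$ be the laws of the atom of $\mathcal G_{t+1}$ given $(\mathcal G_t,D)$ and given $\mathcal G_t$, respectively. Put $h_t=\|\sqrt{p_t}-\sqrt{q_t}\|$. Then $\sum_th_t^2\preceq_0\ln N+2\ell$.

*Proof.* (a) Let $S=\sum a_t$. We have $S^k\le k!\sum_{t_1\le\dots\le t_k}a_{t_1}\cdots a_{t_k}$. Conditioning successively, from the last index back, gives $\mathbb ES^k\le k!V^k$. So $\mathbb Ee^{S/2V}\le2$. Now apply $z_+\le e^z$ to $z=S/2V-\ell$.

(b) Let $\tilde\xi_t=\xi_t\min\{1,V/\sum_r\xi_r\}$ and apply (a) to $\mathbb E[\tilde\xi_t\mid\mathcal G_t]$. The remainder is nonnegative and has mean $\mathbb E(\sum\xi_t-V)_+$.

(c) Fix a value $z$ and let $\pi_t=\mathbb P(D=z\mid\mathcal G_t)$. By Bayes' rule,
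$$\mathbb E\big[\sqrt{\pi_t/\pi_{t+1}}\mid\mathcal G_t,D=z\big]=\textstyle\sum\sqrt{p_tq_t}=1-h_t^2/2.$$
So, given $D=z$, the process $\sqrt{\pi_0/\pi_t}\,\exp(\frac12\sum_{r<t}h_r^2)$ is a supermartingale. Since $\pi_t\le1$,
$$\mathbb E\exp\big(\tfrac12\textstyle\sum h_t^2\big)\le\sum_z\sqrt{\mathbb P(D=z)}\le\sqrt N.$$
Conclude as in (a). ∎

### B. Privacy in terms of root vectors

The *root vector* of a kernel $p_t(\cdot\mid o_{<t})$ is the unit vector $u_t=\sqrt{p_t(\cdot\mid o_{<t})}\in\mathbb R^{\mathcal O}$. Let $J(u,v)$ be the Euclidean distance from $v$ to the box $\{w:|w-u|\le2\eta u\text{ coordinatewise}\}$. It is convex in $v$. From now on,
$$V=8\eta^2\ell.$$

**Lemma 4.** Let $P\approx_{\eta,\gamma}P'$ be laws on $\mathcal O^m$, $m\le T$, with root vectors $u_t,u'_t$. Under $P$,
$$\sum_t\|u_t-u_t'\|^2\preceq_1V,\qquad\mathbb E\,J(u_t,u_t')^2\le C\gamma\ \text{ for each }t.$$

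*Proof.* As in [12], we pass to a nearby law with bounded likelihood ratio. Clip $P'$ pointwise to $[e^{-\eta}P,e^\eta P]$. This removes mass at most $\gamma$ and adds mass at most $\gamma$. Restore total mass 1 within the same bounds. The resulting law $P''$ has $\|P'-P''\|_1\le2\gamma$. Let $p''_t$ and $u''_t$ be its kernels and root vectors.

Under $P$, the ratio $Z_t=P''(o_{\le t})/P(o_{\le t})$ is a martingale in $[e^{-\eta},e^\eta]$. Hence $u_t''$ lies in the box of $u_t$. Also,
$$\operatorname{Var}(Z_t\mid o_{<t})=Z_{t-1}^2\,\chi^2(p''_t\,\|\,p_t)\ge e^{-2\eta}\|u_t-u_t''\|^2.$$
Therefore $\mathbb E[\sum_{r\ge t}\|u_r-u_r''\|^2\mid o_{<t}]\le e^{2\eta}\sinh^2\eta\le2\eta^2$. Lemma 3(a) gives $\sum\|u_t-u_t''\|^2\preceq_04\eta^2\ell$.

Comparing the marginals of $P'$ and $P''$ at times $t-1$ and $t$ gives $\mathbb E_{P''}\|p_t'-p_t''\|_1\le4\gamma$. Hence $\mathbb E_P\|u_t'-u_t''\|^2\le4e^\eta\gamma$. Both claims follow from the triangle inequality. ∎

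The converse is a form of adaptive composition; compare [19].

**Lemma 5.** There is a universal $c_0>0$ with the following property. Let $P$ be a law on $\mathcal O^T$ with root vectors $u_t$. Let $a_t,a_t'$ be nonnegative nonzero vectors depending on $o_{<t}$, and let $Q,Q'$ have root vectors $a_t/\|a_t\|$ and $a_t'/\|a'_t\|$. Suppose that, with $P$-probability at least $1-\zeta$,
$$\sum_t\big(\|a_t-u_t\|^2+\|a_t'-u_t\|^2\big)\le\frac{c_0}\ell,\qquad\sum_t\|a_t-a_t'\|^2\le\frac{c_0\varepsilon^2}\ell,\tag{4}$$
$$\sum_t\big(J(u_t,a_t)+J(u_t,a_t')\big)\le\zeta.\tag{5}$$
Then $Q\approx_{\varepsilon/2,\;C(\zeta+\gamma)}Q'$.

*Proof.* First consider any two laws $Q_1,Q_2$ and $0<\theta\le1$. Suppose their kernels $q_1,q_2$ are always within a factor $e^{\theta/2\ell}$, and $\sum_t\|\sqrt{q_1}-\sqrt{q_2}\|^2\le\theta^2/(80\ell)$ along every path. For $k=2\ell/\theta$, Taylor expansion of $z^{k+1}$ at $z=1$ gives
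$$\textstyle\sum q_2(q_1/q_2)^{k+1}\le1+ek^2\chi^2(q_1\|q_2)\le\exp\big(20k^2\|\sqrt{q_1}-\sqrt{q_2}\|^2\big).$$
The associated supermartingale yields $\mathbb E_{Q_1}(Q_1/Q_2)^k\le e^\ell$, so $Q_1(Q_1/Q_2>e^\theta)\le\gamma$. By symmetry, $Q_1\approx_{\theta,\gamma}Q_2$.

Now let $\kappa$ be the first round in which a partial sum in (4) or (5) exceeds its bound. Whether $\kappa=t$ is determined by $o_{<t}$. For $t<\kappa$, replace $a_t,a_t'$ by their projections onto the box of $u_t$. For $t\ge\kappa$, replace both by $u_t$. Normalize, and call the resulting laws $\tilde Q,\tilde Q'$.

Projection is nonexpansive and fixes $u_t$, and normalization is 4-Lipschitz on the box. So the new root vectors satisfy (4) on every path, up to a factor 16. The kernels of $\tilde Q,\tilde Q'$ and $P$ are within a factor $e^{C\eta}$ of one another. For small $c_0$ and $c$, the first paragraph gives
$$\tilde Q\approx_{\varepsilon/2,\gamma}\tilde Q',\qquad\tilde Q\approx_{1,\gamma}P,\qquad\tilde Q'\approx_{1,\gamma}P.$$

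In particular, $\tilde Q(\kappa\le T)\le e\zeta+\gamma$. Before $\kappa$, the kernels of $Q$ and $\tilde Q$ differ in total variation by at most $4J(u_t,a_t)$. Coupling round by round gives $\mathrm{TV}(Q,\tilde Q)\le(e+4)\zeta+\gamma$. The same holds for $Q'$. ∎

### C. Sensitivity analysis of Bayesian prediction

Let $\Theta$ be a random variable that determines an input $X$ and some $Y\in H$ with $d(X,Y)\le R+1$. Given $\Theta$, draw $O\sim\mathscr A(Y)$. Put
$$\mathcal F_t=\sigma(X^t,O_{<t}),\qquad u_t=\sqrt{\mathscr A_t(\cdot\mid Y^t,O_{<t})},\qquad v_t=\mathbb E[u_t\mid\mathcal F_t].$$
The choice of $Y$ may depend on the future of $X$, but $v_t$ is causal. The next lemma says that the *past* root vectors are nearly determined at every time.

**Lemma 6.** For each $m\le T$,
$$\sum_{t\le m}\big\|u_t-\mathbb E[u_t\mid\mathcal F_m]\big\|^2\preceq_1V,\qquad\mathbb E\,J(u_m,v_m)^2\le C\gamma.$$

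*Proof.* Let $\bar Y$ be a fresh draw from the law of $Y$ given $\mathcal F_m$, and let $\bar u_t$ be its root vectors along $O$. By Jensen's inequality, it suffices to prove both bounds with $\bar u_t$ in place of $\mathbb E[u_t\mid\mathcal F_m]$.

Condition on $X^m$, and let $\mu$ be the law of $Y$. Any $y,\bar y$ in its support have $d_m(y,\bar y)\le2R+2$, so $\mathscr A^m(y)\approx_{\eta,\gamma}\mathscr A^m(\bar y)$. Let $P_y=\mathscr A^{m-1}(y)$ and $\bar P=\sum_y\mu(y)P_y$. Averaging gives $\sum_o(P_{\bar y}(o)-e^\eta\bar P(o))_+\le\gamma$.

The law of $(Y,\bar Y,O_{<m})$ is
$$\mu(y)\mu(\bar y)P_y(o)P_{\bar y}(o)/\bar P(o).$$
It is therefore at most $e^\eta\mu(y)\mu(\bar y)P_y(o)$ plus a measure of mass at most $\gamma$. Apply Lemma 4 to the first part. On the second, the two integrands are at most $2T$ and $2$. ∎

The following lemma is the core of the construction. Its dyadic decomposition of time is the classical Rademacher–Menshov device.

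**Lemma 7.** Let $D$ be a function of $\Theta$ with at most $N$ values, where $\ln N\le(R+1)\lambda$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(D)$. Then
$$\sum_t\big\|\mathbb E[u_t\mid\mathcal G_t]-v_t\big\|^2\preceq_3C\eta^2\ell^4(\ln N+\ell).$$

*Proof.* Let $t_k=2^k\lceil t/2^k\rceil$, so that $t_0=t$ and $t_L=T$. Define
$$z_t^k=\mathbb E[u_t\mid\mathcal F_{t_{k+1}}]-\mathbb E[u_t\mid\mathcal F_{t_k}]\quad(k<L),\qquad z_t^L=u_t-\mathbb E[u_t\mid\mathcal F_T].$$
Then $u_t-v_t=\sum_{k=0}^Lz_t^k$. Put $\xi_t^k=\|\mathbb E[z_t^k\mid\mathcal G_{t_k}]\|^2$. Since $\mathcal G_t\subseteq\mathcal G_{t_k}$, the Cauchy–Schwarz and Jensen inequalities give
$$\big\|\mathbb E[u_t\mid\mathcal G_t]-v_t\big\|^2\le(L+1)\sum_{k=0}^L\mathbb E[\xi_t^k\mid\mathcal G_t].\tag{6}$$
We claim that for each $k$,
$$\sum_t\xi_t^k\preceq_28V(\ln N+2\ell).\tag{7}$$
For $k=L$, this follows from Lemma 6 with $m=T$ and Jensen's inequality.

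Let $k<L$. Then $z_t^k=0$ unless $t_k$ is an odd multiple $m$ of $2^k$, in which case $t_{k+1}=m'=m+2^k$. For each such $m$, concatenate the vectors $z_t^k$ with $t_k=m$ into one vector $Z_m$. Then
$$\sum_t\xi_t^k=\sum_m\|\mathbb E[Z_m\mid\mathcal G_m]\|^2.$$
The vector $Z_m$ is $\mathcal F_{m'}$-measurable and satisfies $\mathbb E[Z_m\mid\mathcal F_m]=0$. It is the conditional expectation, given $\mathcal F_{m'}$, of part of the vector in Lemma 6. So $\|Z_m\|^2\preceq_1V$.

Let $\tilde Z_m$ be the projection of $Z_m$ onto the ball of radius $\sqrt V$, and let $E_m=Z_m-\tilde Z_m$. Then $\mathbb E\|E_m\|^2\le\mathbb E(\|Z_m\|^2-V)_+\le CT\gamma$, and
$$\mathbb E[Z_m\mid\mathcal G_m]=\big(\mathbb E[\tilde Z_m\mid\mathcal G_m]-\mathbb E[\tilde Z_m\mid\mathcal F_m]\big)+\big(\mathbb E[E_m\mid\mathcal G_m]-\mathbb E[E_m\mid\mathcal F_m]\big).$$
The second bracket has mean square at most $CT\gamma$. The first is the difference of the means of $\tilde Z_m$ under the laws $p,q$ of the atom of $\mathcal F_{m'}$ given $\mathcal G_m$ and given $\mathcal F_m$. Its norm is at most $\sqrt V\|p-q\|_1\le2\sqrt V\,h_m$, where $h_m=\|\sqrt p-\sqrt q\|$.

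Thus $\sum_t\xi^k_t$ is at most $8V\sum_mh_m^2$ plus a nonnegative term of mean at most $CT^2\gamma$. Apply Lemma 3(c) to the trivial $\sigma$-field followed by $\mathcal F_{2^k},\mathcal F_{2\cdot2^k},\dots$. It gives $\sum_mh_m^2\preceq_0\ln N+2\ell$, which proves (7).

By (3), the threshold in (7) is at most 1. Apply Lemma 3(b) for each $k$ and sum (6) over $t$. The lemma follows, since $(L+1)^2\le C\min\{\ell^2,T\}$. ∎

### D. Construction of the extension

Let $r_t(x)=\min_{y\in H}d_t(x,y)$. It depends only on $x^t$, is nondecreasing in $t$, and satisfies $|r_t(x)-r_t(x')|\le d_t(x,x')$.

**Lemma 8.** There is a causal extension $\mathscr B_0$ of $\mathscr A$ such that $\mathscr B_0^t(x)\approx_{\varepsilon/2,\,\delta/2}\mathscr B_0^t(x')$ whenever $x,x'$ are adjacent and $r_t(x)\le R$.

*Proof.* Let $\mathcal E$ be the set of unordered adjacent pairs with at least one member within Hamming distance $R$ of $H$. It suffices to treat pairs in $\mathcal E$ at time $T$. Indeed, suppose $d_t(x,y)\le R$ with $y\in H$. Replace $x_i$ by $y_i$ wherever their views at time $t$ agree. The result has view $x^t$ and is within distance $R$ of $y$. Changing at most one of its records gives an input with view $x'^t$.

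*Step 1: minimax.* The arrays $(\mathscr B(x)(o))_{x,o}$ of causal extensions form a compact convex set. This is because causality is the linear condition that the law of $o_{\le t}$ depends only on $x^t$. For a pair in $\mathcal E$, let $g(\mathscr B)$ be the least $\delta'$ with $\mathscr B(x)\approx_{\varepsilon/2,\delta'}\mathscr B(x')$. It is a maximum of linear functions of $\mathscr B$. By the minimax theorem, it suffices to find, for each distribution $\nu$ on $\mathcal E$, a causal extension whose $\nu$-average of $g$ is at most $\delta/2$.

*Step 2: the algorithm for $\nu$.* Draw a pair from $\nu$ and order it uniformly at random as $\Theta=(X,X')$. Let $Y\in H$ be a function of the unordered pair that is within distance $R+1$ of both members. Use the notation of Section VI-C.

The prediction $v_t$ is a function of a view and an output history. Write it as $v_t(x)$, suppressing the history, and set it to a fixed nonnegative unit vector on arguments of probability zero. Exchanging $X$ and $X'$ preserves the joint law, so
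$$v_t(X')=\mathbb E[u_t\mid X'^t,O_{<t}].$$
Let $\mathscr B$ have root vectors $a_t(x)/\|a_t(x)\|$, where
$$a_t(x)=\begin{cases}\sqrt{\mathscr A_t(\cdot\mid x^t,o_{<t})},&r_t(x)=0,\\ v_t(x),&r_t(x)>0.\end{cases}$$
This is a causal extension of $\mathscr A$.

*Step 3: estimates.* First let $D=(i,X_i,X_i')$, where $i$ is the record at which $X$ and $X'$ differ. Here $\ln N\le2\lambda$. Given $D$, the views $X^t$ and $X'^t$ determine each other, so $\mathcal G_t$ is the same for $X$ and $X'$. Applying Lemma 7 to both gives
$$\sum_t\|v_t(X)-v_t(X')\|^2\preceq_3C\eta^2\ell^5\lambda=Cc^2\varepsilon^2/\ell.\tag{8}$$

Next let $D$ be a list of $R+1$ substitutions, some possibly trivial, that turn $X$ into $Y$. Here $\ln N\le(R+1)\lambda$, and $u_t$ is $\mathcal G_t$-measurable. Lemma 7 gives
$$\sum_t\|v_t(X)-u_t\|^2\preceq_3C\eta^2\ell^5\lambda/\varepsilon\le Cc^2/\ell.\tag{9}$$

Given $\Theta$, the rounds with $r_t(X)=0$ form an initial segment $1,\dots,m$, and $\mathscr A^m(X)\approx_{\eta,\gamma}\mathscr A^m(Y)$. By Lemma 4, the variables $\xi_t=\mathbf 1\{r_t(X)=0\}\|a_t(X)-u_t\|^2$ satisfy $\sum\xi_t\preceq_1V$. Jensen's inequality gives $\|a_t(X)-v_t(X)\|^2\le\mathbb E[\xi_t\mid\mathcal F_t]$. So by Lemma 3(b),
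$$\sum_t\|a_t(X)-v_t(X)\|^2\preceq_12V\ell\le Cc^2\varepsilon^2/\ell.\tag{10}$$

Finally, Lemma 4 (when $r_t(X)=0$) and Lemma 6 (otherwise) give
$$\mathbb E\sum_tJ(u_t,a_t(X))\le CT\sqrt\gamma.\tag{11}$$
By symmetry, (9)–(11) also hold for $X'$.

*Step 4: privacy.* Take $a_t=a_t(X)$ and $a_t'=a_t(X')$. For small $c$, (8)–(10) show that each sum in (4) is $\preceq_3$ half its bound. Let $\Omega$ be the event that (4) fails or the sum in (5) exceeds $\gamma^{1/4}$. By (11) and Markov's inequality,
$$\mathbb P(\Omega)\le CT^3\gamma\ell/\varepsilon^2+CT\gamma^{1/4}\le Cc\,\delta.$$
For each value of $\Theta$, apply Lemma 5 with $P=\mathscr A(Y)$ and $\zeta=\gamma^{1/4}+\mathbb P(\Omega\mid\Theta)$. The $\nu$-average of $g(\mathscr B)$ is then at most $Cc\,\delta\le\delta/2$. ∎

It remains to shut down privately when the input moves far from $H$. For this we use the online form [10] of propose-test-release [20].

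> **Algorithm 2.** Run $\mathscr B_0$. Independently, run Algorithm 1 with one verdict and weights $w_t=\gamma^2e^{\varepsilon r_t(x)/6}$. If it stops in a round $\tau$ with $r_\tau(x)>0$, print a fixed symbol from round $\tau$ on. In all other rounds, print the output of $\mathscr B_0$.

**Theorem 4.** Let $\varepsilon,\delta\in(0,1]$, with parameters as in (3). Every monitor that is $(2R+2,\eta,\gamma)$-private on $H$ has a causal $(\varepsilon,\delta)$-private extension. In particular, this holds for every monitor that is $\varepsilon_0$-private on $H$ with
$$\varepsilon_0\le\frac{c\,\varepsilon^2}{40\,\ell^4\sqrt\lambda}.$$

*Proof.* Algorithm 2 is causal. On $H$ all $r_t$ vanish, so it has the law of $\mathscr B_0$, which is that of $\mathscr A$.

Let $\mathscr B_1$ be the variant that also shuts down when $r_\tau(x)=0$. That event has probability at most $T\gamma^2\le\gamma$. So the two algorithms are within $\gamma$ in total variation on every input.

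Set $\tau=T+1$ if Algorithm 1 has not stopped by round $T$. By Lemma 2, $\tau$ is $\varepsilon/2$-private. Let $x,x'$ be adjacent, and let $m$ be the last round with $r_m(x)\le R$, or $0$ if there is none. If $m<T$, then $w_{m+1}\ge\gamma^2e^{3\ell}=1/\gamma$. In every case, therefore, $\mathbb P_x(\tau>m+1)\le\gamma$.

Given $\tau=t\le m+1$, the output of $\mathscr B_1$ is a function of the first $t-1$ outputs of $\mathscr B_0$, to which Lemma 8 applies. Summing over $t$ gives, for every event $E$,
$$\mathscr B_1(x)(E)\le e^\varepsilon\mathscr B_1(x')(E)+\delta/2+\gamma.$$
Hence Algorithm 2 is $(\varepsilon,\delta/2+5\gamma)$-private, and $5\gamma\le\delta/2$. The last statement follows from $2R+2\le40\ell/\varepsilon$. ∎

## VII. Case Study

We return to the test in [1]. Its log-likelihood ratio $\Lambda_t$ rises by $s_+$ when a sample satisfies the specification and falls by $s_-$ otherwise. Put $z_t=\Lambda_t/(s_++s_-)$, so that one sample changes $z_t$ by at most 1. Let $\pm B$ be Wald's boundaries for level $\alpha$ in these units.

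The expected sensitivity of [1] is the reciprocal of the absolute drift of $z_t$. Let $\Delta\ge1$ bound it over the models of interest. Fix $0<\theta\le1$ and a margin $G\ge0$, and put
$$B'=B+G,\qquad h(z)=\frac\theta{10\Delta}\min\{1,e^{\theta(z-B')}\}.$$
In round $t$, let $\mathscr A$ accept with probability $h(z_t)$ and reject with probability $h(-z_t)$.

A sequence that lingers below $B'$ can accumulate unbounded privacy loss. So let $H$ consist of the sequences with
$$N^\pm(g):=\#\{t:B'-g\le\pm z_t<B'\}\le10\Delta(g+1/\theta)$$
for both signs and all $g\ge0$. On $H$, for every $a\ge0$,
$$\sum_{t:\,\pm z_t<B'}h(\pm z_t+a)=\frac\theta{10\Delta}\int_a^\infty\theta e^{-\theta(g-a)}N^\pm(g)\,dg\le\theta a+2.\tag{12}$$

*Privacy.* Let $y,y'\in H$ and $d=d_t(y,y')$. The difference $h(z+d)-h(z)$ vanishes for $z\ge B'$, and is otherwise at most $\min\{1,\theta d\}h(z+d)$. By (12), passing from $y$ to $y'$ increases the stopping probabilities up to round $t$ by at most $6\theta d$ in total. Thus $\ln s_t$ changes by at most $12\theta d$, and $\ln p_t$ by at most $13\theta d$. Theorem 3 gives a $117\theta$-private test that agrees with $\mathscr A$ on $H$.

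*Probability of $H$.* Suppose the drift is at least $1/\Delta$; the negative case is symmetric. By Hoeffding's lemma, $\exp(-\frac4\Delta(z_t-\frac t{2\Delta}))$ is a supermartingale. Start it at the first visit to an interval of length $k$. Except with probability $e^{-4a/\Delta}$, that interval is visited at most $1+2\Delta(k+a)$ times. Take $a=k+1/\theta$ and sum over integers $k\ge1$ and both signs. This gives
$$\mathbb P(H^c)\le\beta:=\tfrac\Delta2e^{-4/(\Delta\theta)}.$$
The powertrain example of [1], with indifference parameter $0.01$, has $\Delta\approx9.1$. For $\theta=0.01$ this gives $\beta<10^{-18}$.

*Accuracy.* Outside the indifference region, the walk ever reaches the wrong Wald boundary with probability at most $\alpha/(1-\alpha)$, by Ville's inequality. On $H$, (12) with $a=G$ bounds the probability of announcing a given verdict short of its boundary by $(\theta G+2)e^{-\theta G}$. The extension therefore errs with probability at most
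$$\alpha/(1-\alpha)+(\theta G+2)e^{-\theta G}+\beta.$$

*Discussion.* Beyond $B'$, the test stops at rate at least $\theta/(10\Delta)$. So the delay scale $\Delta/\varepsilon$ proposed in [1] is compatible with standard differential privacy. We do not claim that the constants compete with dedicated tests [5]. The point is that privacy had to be checked only on typical sequences.

Theorem 4 does the same for monitors. If a sequence of reports has $\ell_1$-sensitivity $\Delta$ on the views of $H$, then Laplace noise of scale $O(\Delta\ell^4\sqrt\lambda/\varepsilon^2)$, rounded to a finite range, extends to an $(\varepsilon,\delta)$-private monitor. The sensitivity off $H$ plays no role.

## VIII. Conclusion

Privacy on typical data can be upgraded causally to standard differential privacy. The cost is a constant factor for one verdict and its termination time. For monitors, the privacy parameter becomes $\tilde\Theta(\varepsilon_0^{1/2}b^{1/4})$ in the worst case, and a positive $\delta$ is needed. Like the theorem of [9], these are existence results, and the extensions need not be efficiently computable. We have not determined the optimal logarithmic factors, nor whether Theorem 4 holds when the input reacts to the reports.
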